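# A Short Proof for Distributed $k$-Center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Malkomes, Kusner, Chen, Weinberger and Moseley showed that two MapReduce rounds suffice to approximate $k$-center with $z$ outliers within a factor of 13. Their analysis, like later ones, charges the points of an optimal solution to distinct units of weight covered by the algorithm. We replace the charging scheme with one invariant: when $j$ centers remain to be chosen, $j$ optimal clusters contain all but $z$ of the uncovered points. Maintaining it takes one counting inequality. The proof is self-contained, applies to the original algorithm, and gives the factor 13 with no loss from guessing the optimal radius.

## 1 Introduction

Clustering summarizes a data set by a few representative points. In the $k$-center problem one picks $k$ of $n$ points in a metric space so that every point is close to a chosen one. The farthest-point rule of Gonzalez [6] gives a 2-approximation.

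A single stray point can determine this objective, so Charikar et al. [4] allowed $z$ points to be discarded. Their greedy 3-approximation repeatedly finds the ball with the most uncovered points and covers a larger concentric ball. Linear programming later improved the factor to 2 [3].

For data spread over $m$ machines, Ene et al. [5] treated the problem without outliers by sampling. Malkomes et al. [10] gave two-round algorithms for both problems. Their main result is a 13-approximation with outliers, in which each machine sends a small weighted summary and one machine runs the greedy method of [4] on the summaries. Later work improved the factor in doubling metrics [2] and reduced communication by using more rounds [1, 7, 8].

The difficult step is to show that the greedy method leaves at most $z$ points uncovered. Following [4], Lemmas 4.3–4.5 of [10] distinguish marked from unmarked optimal clusters, order the clusters, and inject their points into units of covered weight. Ceccarello et al. [2, Lemma 5] and Pellizzoni et al. [11] organize this argument as two charging rules. Each version has to check that charges made in different iterations never collide.

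One could instead apply a sequential $\alpha$-approximation to the summaries as a black box, which gives the factor $5\alpha+2$. This only moves the work into the cited result. With [4] the factor is 17. With [3] it is 12, but the linear program can be quadratic in the size of the summaries, so writing it out can exceed the memory bound. Can the greedy method be analyzed directly, with no charging?

**Contributions.** We give such an analysis. Its first ingredient is Gonzalez's pigeonhole argument, which by itself recovers the result of [10] without outliers. We include that result for completeness.

**Theorem 1.1** ([10]). *On input already split evenly among $m$ machines, $k$-center can be approximated within a factor of 4 in two MapReduce rounds, with $O(km)$ communication and $O(\max\{n/m,\,mk\})$ memory per machine.*

Our contribution is the proof of the main theorem.

**Theorem 1.2** ([10]). *On input already split evenly among $m$ machines, $k$-center with $z$ outliers can be approximated within a factor of 13 in two MapReduce rounds, with $O((k+z)m\log n)$ communication and $O(\max\{n/m,\,m(k+z)\log n\})$ memory per machine. The algorithm is deterministic and takes polynomial time.*

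The communication bound here is the one established in [10, Proposition 4.1]. The introduction of [10] prints it as $O(km\log n)$, which is equivalent when $z=O(k)$. For general $z$ the printed bound is false, because $\Omega(z)$ bits can be necessary. This lower bound is due to Guo and Li [8], and the supplementary material proves the version relevant here.

The algorithm and its constants come from [10]. The case distinction, whether or not the chosen ball meets an optimal cluster, goes back to [4]. Guo and Li [8, Lemma 2.3] also use it to bound the number of iterations of a related procedure. What we add is the invariant of Lemma 4.2, an exchange argument that we have not seen applied to this algorithm. It needs no marking, no injection and no comparison between different iterations.

## 2 Preliminaries

**Map-Reduce.** Machines compute locally during a round and exchange messages between rounds. The input $U$ is partitioned into sets $U_1,\dots,U_m$ of size $O(n/m)$, and machine $i$ holds $U_i$. We measure space as in [10]: a point, pointer or distance takes $O(1)$ units, and an integer weight up to $n$ takes $O(\log n)$. A machine can evaluate the distance between any two points it holds.

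**$k$-center (with outliers) problem.** Let $d$ be a metric on the $n$-point set $U$, and write $d_X(u)=\min_{x\in X}d(u,x)$. Let $k\ge1$ and $z\ge0$ satisfy $k+z\le n$. The cost of a set $X\subseteq U$ of at most $k$ centers is the least $r$ such that $d_X(u)\le r$ for all but at most $z$ points $u$. Adding centers never raises the cost, so $X$ can be padded to size exactly $k$. Ordinary $k$-center is the case $z=0$.

Let $\mathrm{OPT}$ be the minimum cost, and fix $k$ centers attaining it. The *optimal clusters* are the $k$ balls of radius $\mathrm{OPT}$ in $U$ around these centers. They may overlap, and together they miss at most $z$ points. The algorithms below break all ties by a fixed order.

**Sequential algorithms.** The summaries are built by the farthest-point rule.

---
**Algorithm 1** GREEDY$(S,\ell)$

1. If $|S|\le\ell$, return $S$.
2. Let $Y$ consist of one point of $S$.
3. While $|Y|<\ell$, add to $Y$ a point $u\in S\setminus Y$ maximizing $d_Y(u)$.
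4. Return $Y$.
---

**Lemma 2.1** ([6, 10]). *If $S\subseteq U$ and $Y=\mathrm{GREEDY}(S,k+z)$, then $d_Y(u)\le2\,\mathrm{OPT}$ for every $u\in S$.*

*Proof.* We may assume $u\notin Y$. Each point added in line 3 was at least as far from its predecessors as $u$ was. Hence the $k+z+1$ points of $Y\cup\{u\}$ are pairwise at distance at least $d_Y(u)$. At least $k+1$ of them lie in optimal clusters, so two share a cluster and are within $2\,\mathrm{OPT}$ of each other. $\square$

## 3 $k$-Center in MapReduce

Let $z=0$. Machine $i$ sends $C_i=\mathrm{GREEDY}(U_i,k)$ to machine 1, which returns $X=\mathrm{GREEDY}(\bigcup_iC_i,k)$.

**Proof of Theorem 1.1.** At most $km$ points are sent, which gives the resource bounds. By Lemma 2.1, every point is within $2\,\mathrm{OPT}$ of $\bigcup_iC_i$, and every point of that union is within $2\,\mathrm{OPT}$ of $X$. $\square$

## 4 $k$-Center with Outliers

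Each machine now keeps up to $k+z$ representatives and records how many points each one stands for. Machine 1 then covers most of this weight greedily, using a guess $G$ for $\mathrm{OPT}$.

---
**Algorithm 2** OUTLIERS-MR$(U,k,z)$

1. Machine $i$ computes $C_i=\mathrm{GREEDY}(U_i,k+z)$. For $u\in U_i$, let $c(u)$ be its nearest point in $C_i$.
2. Machine $i$ sends each $p\in C_i$ to machine 1, along with the weight $w_p=|\{u\in U_i:c(u)=p\}|$.
3. Machine 1 sets $C=\bigcup_iC_i$ and runs CLUSTER$(G)$ for each $G$ in
$$\Gamma=\{d(p,q)/5,\ d(p,q)/11\ :\ p,q\in C\}.$$
4. It outputs the centers found for the least $G$ that succeeds.
---
**Algorithm 3** CLUSTER$(G)$

1. Set $C'=C$ and $X=\emptyset$.
2. Repeat $k$ times:
   - Choose $x\in C$ maximizing the weight of $\{p\in C':d(x,p)\le5G\}$.
   - Add $x$ to $X$, and delete from $C'$ every $p$ with $d(x,p)\le11G$.
3. Return $X$. The run *succeeds* if $C'$ has weight at most $z$.
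---

This is the algorithm of [10] with two details made precise. The weights count each input point exactly once, as in the prose description there, and the guesses come from an explicit finite set.

**Proposition 4.1.** *OUTLIERS-MR takes two rounds and polynomial time, and meets the communication and memory bounds of Theorem 1.2.*

*Proof.* In the first round, machine $i$ stores $U_i$ and at most $k+z$ weighted points, and it sends only the latter. In the second round, machine 1 stores at most $m(k+z)$ weighted points, the sets $C'$ and $X$, and the best solution so far. It evaluates distances on demand and generates the at most $2|C|^2$ guesses one at a time. $\square$

For the approximation factor we count input points instead of weights. Define
$$R=\{u\in U:c(u)\in C'\},\qquad N(x,r)=\{u\in U:d(x,c(u))\le r\}.$$
We call the points of $R$ *uncovered*; their number is the weight of $C'$. In these terms, CLUSTER starts from $R=U$. Each iteration chooses $x\in C$ to maximize $|R\cap N(x,5G)|$ and then removes $N(x,11G)$ from $R$.

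The idea is to give up one optimal cluster per iteration. If the chosen ball meets a cluster, that whole cluster is removed. Otherwise the ball consists of outliers, and removing them frees enough of the outlier budget to pay for a whole cluster.

**Lemma 4.2.** *Let $G\ge\mathrm{OPT}$. When $j$ iterations of CLUSTER$(G)$ remain, some $j$ of the optimal clusters contain all but at most $z$ points of $R$. In particular, taking $j=0$, the run succeeds.*

*Proof.* Let $O$ be an optimal cluster with center $o$. By Lemma 2.1, $d(o,c(o))\le2G$, and $d(o,c(u))\le3G$ for every $u\in O$. The triangle inequality gives two facts:

- **(a)** $O\subseteq N(c(o),5G)$, since $2+3=5$.
- **(b)** If $O$ meets $N(x,5G)$, then $O\subseteq N(x,11G)$, since $5+3+3=11$.

The claim holds at the start, when $j=k$. Suppose it holds for some $j\ge1$. Let $Z$ be the set of points of $R$ outside the $j$ clusters, so $|Z|\le z$. Let $x$ be the next center, and put
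$$B=R\cap N(x,5G),\qquad R'=R\setminus N(x,11G).$$
If we drop a cluster $O$, every point of $R'$ outside the other $j-1$ clusters lies in $Z\cup O$. So it suffices to choose $O$ among the $j$ clusters with $|(Z\cup O)\cap R'|\le|Z|$.

If one of the $j$ clusters meets $B$, take it as $O$. Then $O\cap R'=\emptyset$ by (b), and we are done.

Otherwise $B\subseteq Z$, and we take any of the $j$ clusters as $O$. Since $c(o)$ was a candidate for $x$, fact (a) gives $|O\cap R|\le|B|$. As $B$ is disjoint from $R'$,
$$|(Z\cup O)\cap R'|\ \le\ |Z|-|B|+|O\cap R|\ \le\ |Z|.\qquad\square$$

**Proof of Theorem 1.2.** Let $G_0$ be the largest element of $\Gamma$ that is at most $\mathrm{OPT}$; it exists because $0\in\Gamma$. CLUSTER uses $G$ only in tests of the form $\gamma\le G$ with $\gamma\in\Gamma$. It therefore runs identically on $G_0$ and on $\mathrm{OPT}$, and succeeds on $G_0$ by Lemma 4.2.

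Hence the output $X$ comes from a successful run with $G\le\mathrm{OPT}$. In that run, $c(u)$ is deleted from $C'$ for all but at most $z$ points $u$. Whenever $c(u)$ is deleted, Lemma 2.1 gives
$$d_X(u)\le d(u,c(u))+d_X(c(u))\le2\,\mathrm{OPT}+11G\le13\,\mathrm{OPT}.$$
Proposition 4.1 supplies the remaining claims. $\square$

## 5 Conclusion

The 13-approximation of Malkomes et al. follows from a pigeonhole argument for the first round and an exchange argument for the second. The exchange is short because the set of outliers may change from one iteration to the next, and only its size is controlled. With $C=U$, $c(u)=u$ and radii $G$ and $3G$ in place of $5G$ and $11G$, facts (a) and (b) still hold. The same induction therefore also proves the sequential 3-approximation of Charikar et al.

## Supplementary Material

### Communication

We show that the communication bound in Theorem 1.2 cannot be replaced by $O(km\log n)$. The proofs above do not depend on this section.

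Guo and Li [8] prove an $\Omega(z)$ lower bound for deciding whether $\mathrm{OPT}=0$. The variant below applies to algorithms that report only their centers. It uses the set disjointness bound [9]: if two parties hold $a,b\in\{0,1\}^t$ respectively, then deciding with error probability at most $1/3$ whether $a_j=b_j=1$ for some $j$ requires $\Omega(t)$ bits, in any number of rounds.

**Proposition S.1.** *Let $m=2$, $k=1$, $n=2t$ and $z=n-2$. Every 13-approximation algorithm communicates $\Omega(z)$ bits in the worst case, even when the points are $O(\log n)$-bit integers on the line.*

*Proof.* For $1\le j\le t$, give machine 1 the point $p_j=100j+20a_j$ and machine 2 the point $q_j=100j+41-20b_j$. If $a_j=b_j=1$, then $d(p_j,q_j)=1$. Every other distance between distinct points is at least 21.

Since $z=n-2$, the cost of a center is the distance to its nearest other point. So if some $j$ has $a_j=b_j=1$, then $\mathrm{OPT}=1$, and a 13-approximation must output $p_j$ or $q_j$ for such a $j$. The machines can therefore decide disjointness with $O(\log n)$ further bits, by announcing the index $j$ of the output and exchanging $a_j$ and $b_j$. $\square$

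On these instances, $O(km\log n)$ units of data would amount to only $O(\log^2 n)$ bits.
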